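# Counting the tests in a recursive search for multivariate differentially expressed genes

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The Recursive Independence Test (RIT) of Nilsson et al. finds genes related to a phenotype by following chains of pairwise dependencies. One false link can admit a whole module of unrelated genes. We ask how many tests such a search must be corrected for, if the false discovery rate (FDR) is to be controlled over genes.

**Results:** The round-by-round correction described for RIT can have FDR arbitrarily close to one. We give a permutation algorithm that controls the FDR at every sample size, throughout the distribution class for which RIT was designed. If $k$ of $n$ genes are relevant and the others form independent modules of sizes $c_1,c_2,\dots$, the algorithm corrects for at most

$$K=k^2+\sum_i c_i\min(c_i,k)$$

tests, up to a logarithmic factor, provided that about half of the relevant genes can be reached at that level. For binary or jointly Gaussian data this count is optimal on the logarithmic scale. Suppose that $k\to\infty$ and that the relevant genes are joined to the phenotype by paths of length $n^{o(1)}$, each link having mutual information at least a fixed $I$. Then the worst-case sample size has a sharp threshold at $(\log K)/I$. Above it the algorithm has power tending to one, and below it no valid method is asymptotically better than ignoring the data. For family-wise error control the threshold is $(\log nk)/I$.

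**Conclusion:** Recursive search admits finite-sample error control over genes. In these models its worst-case cost increases both with the number of relevant genes and with co-expression among the irrelevant ones.

## Background

A gene can be informative about a phenotype without being differentially expressed on its own. Nilsson et al. [1] call a gene *multivariate differentially expressed* (MDE) if it depends on the phenotype given some set of other genes. For a broad class of distributions, these are exactly the genes joined to the phenotype by chains of marginal dependencies [1,2]. The RIT algorithm follows such chains and corrects for multiplicity in each round.

This is an unusual multiple testing problem, because the tests concern links while the errors are counted over genes. A false link to an isolated gene costs one false discovery. A false link to a co-expressed module may cost hundreds, through tests that all correctly reject independence. It is therefore unclear whether one should correct for the $n$ genes, for the roughly $nk$ tests made in finding $k$ genes, or for some other number.

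Existing methods do not settle this. FDR control over correlations [3] allows a fraction of false links, regardless of what they lead to. Permutation methods [4-6] give finite-sample guarantees when each hypothesis has its own statistic, but permuting the phenotype leaves all gene-gene links unchanged. Permuted copies of the predictors are used to tune variable selection [7] and, as "shadow features", in the Boruta method for all-relevant selection [8]. To our knowledge, neither approach has a finite-sample FDR guarantee for MDE genes.

The closest theory is that of Neykov et al. [9]. They give asymptotically valid tests of whether a sparse Gaussian graphical model is connected, and determine the necessary signal strength up to constant factors. In our problem the candidate corrections differ in sample size only by constant factors, so the constant must be found exactly.

In this paper we give an algorithm with finite-sample FDR control over MDE genes and bound the number of tests it effectively corrects for. We then prove, in two standard models, that no method improves on the leading constant of its sample size.

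### Theoretical background

We observe $l$ independent samples of a phenotype $Y=X_0$ and genes $X_1,\dots,X_n$. The column of observations of $X_i$ is $x_i$, and $x_i^\pi$ is this column reordered by a permutation $\pi$. Logarithms are natural unless a base is shown.

Let $M$ be the set of genes $X_i$ that are dependent on $Y$ given some set of other genes. The remaining genes are *null* and form the set $N$. As in [1], a distribution is *PCWT* if it is strictly positive and satisfies composition and weak transitivity. We use two known facts about this class.

1. Join two variables when they are marginally dependent, and call the connected components *modules*. For a PCWT distribution, the module of $Y$ is $C_0=M\cup\{Y\}$ [1, Theorem 1; 2, Theorem 3]. By composition, the modules are mutually independent.
2. A strictly positive distribution faithful to a Bayesian network is PCWT [1, Theorem 2].

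For a gene list $\hat M$, the FDR is the expectation of the false discovery proportion $|\hat M\cap N|/\max(1,|\hat M|)$. The family-wise error rate (FWER) is $P(\hat M\cap N\ne\emptyset)$. The *power* is $E|\hat M\cap M|/|M|$. Throughout, $\alpha\in(0,1)$ is fixed.

## Results

Complete proofs are given under Additional material.

### Multiplicity correction in RIT

We read the scheme in the main text of [1] as follows. The first round applies the Benjamini-Hochberg (BH) procedure [10] at level $\alpha$ to tests of each gene against $Y$. Let $S$ be the set just selected, with BH-adjusted p-values $\tilde p_i$, and let $p_{ij}$ be the p-value for independence of $X_i$ and $X_j$. The next round applies BH to

$$p_j=|S|\min_{i\in S}\max(\tilde p_i,p_{ij}) \tag{1}$$

over the unselected genes. This continues until a round selects nothing.

**Theorem 1** *For every $\delta>0$ there are a sample size and a two-class PCWT distribution, with Gaussian classes of equal covariance, for which this scheme has FDR greater than $1-\delta$. The tests are Student's t and Fisher's z, as in [1]. The same holds if $S$ in (1) contains all genes selected so far.*

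In the example, a long chain of MDE genes gives the search many opportunities to enter one large null module.

### The shadow RIT algorithm

Choose any symmetric score $T(x,x')\ge0$ of dependence between two columns. For a threshold $t\ge0$, join two columns if their score exceeds $t$. Let $S(t)$ be the set of genes connected to $Y$. This is the output of a recursive search with a fixed threshold.

Our algorithm, shadow RIT (SRIT), chooses the threshold. Let $r$ range over the $J=1+\lfloor\log_2n\rfloor$ powers of two in $[1,n]$. Fix levels $\alpha_r\ge0$ with sum $\alpha$, and an integer $B\ge2J/\alpha$.

1. Draw independent uniform permutations $\pi_1,\dots,\pi_B$ of the samples.
2. For each $b$, add the *shadows* $x_1^{\pi_b},\dots,x_n^{\pi_b}$ to the original data. Let $W_b(t)$ be the number of shadows connected to $Y$ at threshold $t$ among these $2n+1$ columns. Paths may pass through both real genes and shadows.
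3. For each $r$, let $t_r$ be the smallest $t\ge0$ such that
$$1+\sum_{b=1}^B\min\{1,W_b(t)/r\}\le\alpha_r(B+1). \tag{2}$$
If there is none, put $t_r=\infty$ and $S(t_r)=\emptyset$.
4. Output the largest of the nested sets $S(t_r)$ that satisfies $|S(t_r)|\ge r$, or the empty set if there is none.

The *FDR version* takes $\alpha_r=\alpha/J$ for all $r$. The *FWER version* takes $\alpha_1=\alpha$.

Since all shadows in step 2 share one permutation, they retain the modules of the real data, and these modules never have to be estimated. One maximum spanning tree gives $W_b(t)$ for all $t$. The cost is $O(Bn^2)$ score evaluations.

### Error control

**Theorem 2** *For every PCWT distribution, score and sample size, SRIT has FDR at most $\alpha$. Its FWER version has FWER at most $\alpha$.*

The key observation is that the enlarged data contain the real MDE genes together with the shadows of the null genes. These columns are distributed exactly as the original experiment, and the other columns can only create more paths. Rule (2) is then an application of conformal risk control [11]. Dividing $\alpha$ among possible list sizes follows an idea from FDR control under arbitrary dependence [12,13].

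### The effective number of tests

For a PCWT distribution $P$, define

$$K(P)=\sum_C|C|\min(|C|,|C_0|), \tag{3}$$

where the sum is over all modules, including $C_0$.

To motivate this quantity, suppose each false link appears with probability $p$. A null module $C$ is then attached directly to $C_0$ with probability at most $p|C_0||C|$. When this happens, it adds about $\min(1,|C|/|C_0|)$ to the false discovery proportion. The product is $p$ times the corresponding term in (3). The term $|C_0|^2$ pays for excluding the possibility that half of the apparent MDE genes form a separate module.

Say that a threshold $t$ has *level* $p$ if, for all fixed columns $x,x'$ and a uniform permutation $\pi$,

$$P\{T(x,x'^{\pi})>t\}\le p. \tag{4}$$

**Theorem 3** *Let $P$ be PCWT with $M\neq\emptyset$, and let $t$ have level $p$. The FDR version of SRIT satisfies*

$$P\{|S(t)|\ge|C_0|/2\ \text{ and }\ S(t)\not\subseteq\hat M\}\le48\,J\,K(P)\,p/\alpha .$$

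*The FWER version satisfies $P\{S(t)\not\subseteq\hat M\}\le4n|C_0|p/\alpha$.*

Thus, if a search with a pairwise level well below $\alpha/(JK(P))$ finds most MDE genes, then with high probability so does SRIT. No knowledge of $K(P)$ is required.

### Sample size

We next show that this count cannot be improved in its exponent, even by methods that use more than pairwise tests. Fix $I$ and one of two models:

- *Binary:* all variables take the values $\pm1$, and $0<I<\log2$.
- *Gaussian:* $(Y,X_1,\dots,X_n)$ is a nonsingular Gaussian vector, and $0<I<\infty$.

For each $n$, choose an integer $k\le n$ with $k\to\infty$, and a path length $d$ with $\log n\le d\le n^{o(1)}$. Choose also any partition of the genes into groups, of sizes $c_1,c_2,\dots$. Let $\mathcal P_n$ consist of the PCWT distributions of the model such that

- $k/2\le|M|\le k$;
- each null module lies within one group;
- each MDE gene is joined to $Y$ by a path of at most $d$ links, where consecutive variables have mutual information at least $I$.

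Put $K=k^2+\sum_ic_i\min(c_i,k)$, so that $n\le K\le2nk$.

**Theorem 4** *Fix $\varepsilon\in(0,1)$ and let $n\to\infty$.*

*(a) If $l\ge(1+\varepsilon)(\log K)/I$, the FDR version of SRIT, with the score given under Methods, has power tending to one uniformly over $\mathcal P_n$.*

*(b) If $l\le(1-\varepsilon)(\log K)/I$, every method with FDR at most $\alpha$ for all PCWT distributions of the model satisfies*

$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_n}\ \mathrm{power}\le\alpha .$$

*The method may be randomized and may know $k$, $I$, $d$ and the groups.*

*(c) Both statements hold for FWER control, with the FWER version of SRIT and with $nk$ in place of $K$.*

Power $\alpha$ is obtained by ignoring the data and reporting all genes with probability $\alpha$. The transition is therefore from trivial to full power. Table 1 gives examples.

**Table 1: Sample size thresholds, in units of $(\log n)/I$.**

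| MDE genes | Group size | FDR | FWER |
|---|---|---|---|
| $n^{1/4}$ | $1$ | 1 | 5/4 |
| $n^{1/2}$ | $1$ | 1 | 3/2 |
| $n^{3/4}$ | $1$ | 3/2 | 7/4 |
| $n^{1/2}$ | $n^{1/4}$ | 5/4 | 3/2 |
| $n^{1/2}$ | $n^{1/2}$ or more | 3/2 | 3/2 |

## Discussion

Theorem 4 departs from experience with univariate testing in three ways.

First, more true genes can make the problem harder. The BH cutoff $\alpha k/n$ becomes more lenient as the number $k$ of findings grows, whereas $K$ increases with $k$.

Second, dependence among null genes raises the effective number of tests. In univariate testing, strong block dependence lowers it [14].

Third, relaxing FWER control to FDR control saves asymptotically at most one third of the samples, since $K\ge\max(n,k^2)\ge(nk)^{2/3}$. It saves nothing to first order if a fixed fraction of the genes lie in groups of size $k$ or more.

Thresholds that compare mutual information with the logarithm of a number of candidates are familiar from coding theory and database alignment [15]. Our contribution is to identify this number for MDE detection, and to attain it with an algorithm that is valid for all PCWT distributions.

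There are several limitations. Theorem 1 concerns the scheme stated above, and we have not examined the supplementary pseudocode or software of [1]. Theorem 4 is a worst-case asymptotic result for links of fixed strength. It does not cover paths of polynomial length, and its lower bound uses genes of high degree. Its Gaussian model has a continuous phenotype, although Theorems 2 and 3 allow any phenotype. Finally, we report no experiments, and the factor $J$ may matter at practical sample sizes.

## Conclusion

A recursive search for MDE genes can control the FDR over individual genes at any sample size, under the PCWT assumption alone. In the binary and Gaussian classes studied, the required sample size is determined by the module sizes through $K$. The number of tests actually performed, about $nk$, is instead the right count for FWER control.

## Methods

Let $q$ be the largest power of two not exceeding $\max(2,l^{1/4})$. Leave a column unchanged if it has at most $q$ distinct values. Otherwise replace each entry $z$ by $\lceil q\hat F(z)\rceil$, where $\hat F$ is the empirical distribution function of the column. The score $T$ in Theorem 4 is the empirical mutual information of the two resulting columns.

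**Lemma 1** *(i) The threshold $t$ has level $(l+1)^{q^2+q}e^{-lt}=e^{-lt+o(l)}$.*

*(ii) For $0<t<I$ there is $\gamma>0$ such that, for all large $l$, every binary or Gaussian pair with mutual information at least $I$ satisfies $P(T\le t)\le e^{-\gamma l}$.*

## Additional material

### Proof of Theorem 1

Take $k$ large and $n=k^4$. Let $Y$ be uniform on $\pm1$, and let $Z_0,\dots,Z_n$ be standard normal, all independent. Put

$$X_1=Y+Z_1,\qquad X_i=Z_{i-1}+Z_i\ \ (2\le i\le k),\qquad X_j=Z_0+\nu Z_j\ \ (j>k).$$

Call the genes with $j>k$ null. First let $\nu=0$, so that they are selected all together or not at all. Let $U_u$ be the p-value for $X_u$ against $Z_0$, and put $\zeta=\alpha n^{-2k-1}$. Consider three events.

1. All consecutive pairs in $Y,X_1,\dots,X_k$ have p-values at most $\zeta$.
2. All other pairs among these variables have p-values above $2k/n$.
3. $U_u\le\alpha/(2u)$ for some even $u$ with $2\le u<k$.

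Let $l\to\infty$ with $k$ fixed. The first event has probability tending to one. The pairs in the second are independent, so their p-values are asymptotically uniform and the event fails with probability at most $2/k+o(1)$.

The columns $x_2,x_4,\dots$ are independent spherical Gaussian vectors. Given the column of $Z_0$, the corresponding $U_u$ are thus independent, with a law that does not depend on that column. The third event therefore fails with limiting probability $\prod_u(1-\alpha/(2u))$, which tends to zero as $k\to\infty$. Hence all three events hold with probability arbitrarily close to one, for suitable $k$ and $l$.

Assume they hold. If no null gene has been selected by the end of a round, BH has rejected at most $k$ of at least $n/2$ hypotheses in that round. Its cutoff is then below $2k/n$. By induction, as long as no null gene is selected, round $u$ selects exactly $X_u$, with $\tilde p_u\le n^{2u}\zeta\le\alpha/n$.

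Suppose this continues through the round $u$ of the third event. In the next round $|S|\le u$, so every null gene has $p_j\le\alpha/2$. These genes are at least half of the hypotheses, so BH selects them. Thus all null genes are selected in some round, and the false discovery proportion is at least $1-k/n$. This gives FDR above $1-\delta$.

It remains to make the distribution PCWT. Fix $k$ and $l$. The decisions of the scheme are locally constant in the pairwise p-values, unless one of these equals one of finitely many positive constants. That exception has probability zero. The FDR therefore stays above $1-\delta$ for small $\nu>0$. All partial correlations among the null genes are then positive.

Given $Y=y$, the vector $(X_1,\dots,X_k)$ has law $N(y\mu,\Sigma)$ with $\Sigma$ nonsingular. Perturb $(\mu,\Sigma)$ so that, for each nonempty index set $A$, all entries of $\Sigma_A^{-1}$ and of $\beta=\Sigma_A^{-1}\mu_A$ are nonzero. This holds generically, and a small perturbation preserves the FDR inequality by continuity in total variation. Up to constants, the log densities of $(Y,X_A)$ and of $X_A$ are

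$$-\tfrac12x^\top\Sigma_A^{-1}x+y\beta^\top x\qquad\text{and}\qquad-\tfrac12x^\top\Sigma_A^{-1}x+\log\cosh(\beta^\top x).$$

Every pair of variables interacts in the first expression. The same holds in the second, since $(\log\cosh)''$ vanishes at infinity. So no pair within either of the two independent blocks is conditionally independent given any other variables. The distribution is faithful to a network with two complete components. It is therefore PCWT, with $M=\{X_1,\dots,X_k\}$. ∎

### Proof of Theorem 2

Fix $r$, and let $\pi_0$ be the identity. For $0\le b\le B$, form a data set from the original columns of $C_0$ and the columns of $N$ permuted by $\pi_b$. Let $V_b(t)$ count the null genes connected to $Y$ in this data set. Then $V_0(t)=|S(t)\cap N|$. For $b\ge1$, the graph is a subgraph of the one defining $W_b$, so $V_b(t)\le W_b(t)$.

Since $N$ is independent of $C_0$, permuting all its columns by one independent uniform $\sigma$ preserves the law of the data. The permutations $\sigma\pi_0,\dots,\sigma\pi_B$ are independent and uniform. Hence the functions $f_b(t)=\min\{1,V_b(t)/r\}$ are exchangeable.

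We now use the argument of [11]. Each $f_b$ is nonincreasing, right-continuous and eventually zero. So there is a smallest $\tau\ge0$ with $\sum_{b=0}^Bf_b(\tau)\le\alpha_r(B+1)$. By (2) and $f_0\le1$, we have $\tau\le t_r$. As $\tau$ is symmetric in the $f_b$,

$$Ef_0(t_r)\le Ef_0(\tau)=\frac1{B+1}E\sum_{b=0}^Bf_b(\tau)\le\alpha_r. \tag{5}$$

A nonempty output equals $S(t_r)$ for some $r\le|S(t_r)|$. Its false discovery proportion is therefore at most $\sum_r\min\{1,V_0(t_r)/r\}$, whose mean is at most $\alpha$ by (5).

In the FWER version the output is $S(t_1)$. For $r=1$, $f_0(t_1)$ is the indicator of a false discovery, so (5) bounds the FWER. ∎

### Proof of Theorem 3

Write $h=|C_0|$ and $\theta=2pK(P)$. Consider one shadow permutation $\pi$, with count $W=W(t)$. We first show that

$$E\min(1,W/r)\le4\theta+2h\theta/r. \tag{6}$$

We may assume $\theta\le1/2$.

A *block* is a module or the set of its shadows, and these two blocks are *twins*. A block is *small* if its size is at most $h$, and *large* otherwise. By (3),

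$$\sum_{A\text{ small}}|A|^2\le2K(P),\qquad\sum_{A\text{ large}}|A|\le2K(P)/h,\qquad h^2\le K(P).$$

A *path* is a sequence of distinct blocks $A_0=C_0,A_1,\dots,A_j$. It is *open* if each consecutive pair of blocks is joined by an edge at threshold $t$. For a path containing at most one pair of twins, we claim that

$$P(\text{open})\le\prod_{i=1}^jp\,|A_{i-1}||A_i|. \tag{7}$$

To prove this, reorder each module $C$ by its own independent uniform permutation $\sigma_C$, which preserves the law of the data. Condition on the data before reordering. The module now has order $\sigma_C$, and its twin has order $\sigma_C\pi$.

For one pair of twins, these two permutations are independent and uniform, and they determine $\pi$. Given $\pi$ and this pair, blocks from distinct other modules have independent uniform orders. Thus all blocks on the path have independent uniform orders. Revealing them in turn, and applying (4) with a union bound at each step, gives (7).

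Call a path *regular* if all its blocks are small and no two are twins. Multiply the right side of (7) by $|A_j|$ and sum over regular paths of length $j$. The result is at most $h\theta^j$.

If an irregular path is open, so is its shortest irregular initial segment. This consists of a regular path of some length $j\ge0$, followed by a large block or the twin of an earlier block. It contains at most one pair of twins. By (7), the probability that some irregular path is open is at most

$$\sum_{j\ge0}h\theta^jp\left(\frac{2K(P)}h+(j+1)h\right)\le\sum_{j\ge0}\theta^{j+1}\left(1+\frac{j+1}2\right)\le4\theta .$$

Otherwise, every shadow connected to $Y$ lies in the last block of an open regular path with $j\ge1$. The expected total size of such blocks is at most $\sum_{j\ge1}h\theta^j\le2h\theta$. This proves (6).

Whenever $\alpha_rB\ge2$, failure of (2) at $t$ requires the sum in (2) to exceed $\alpha_rB/2$. Markov's inequality gives

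$$P(t_r>t)\le\frac2{\alpha_r}E\min(1,W/r). \tag{8}$$

For the FDR version, choose the power of two with $h/4<r\le h/2$. Then (6) is at most $24pK(P)$, and (8) is at most $48JpK(P)/\alpha$. If $t_r\le t$ and $|S(t)|\ge h/2$, then $S(t_r)$ contains $S(t)$ and qualifies in step 4. This proves the first claim.

For the FWER version, $W\ge1$ requires an open path of length one. By (7), this has probability at most $2nhp$. Apply (8) with $r=1$. ∎

### Proof of Lemma 1

(i) We use the standard counting bounds for types [16]. Let $u,v$ be the discretized columns, and let $H$ denote empirical entropy. The column $v^\pi$ is uniform over at least $(l+1)^{-q}e^{lH(v)}$ sequences. The number of these having a given joint type with $u$ is at most $e^{lH(v\mid u)}$, with the conditional entropy computed from that type. A joint type with mutual information above $t$ thus has probability at most $(l+1)^qe^{-lt}$. There are at most $(l+1)^{q^2}$ joint types.

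(ii) Mutual information is uniformly continuous on probability tables of a fixed size. The binary case follows from Hoeffding's inequality.

For a Gaussian pair with correlation $\rho$, let $I_g(\rho)$ be the mutual information after each variable is cut into $g$ equally probable intervals. This is continuous on $[-1,1]$. Along powers of two it increases to $-\frac12\log(1-\rho^2)$, which is infinite at the endpoints.

Fix $t'\in(t,I)$. The correlations with mutual information at least $I$, including $\pm1$, form a compact set. It is covered by the increasing open sets $\{I_g>t'\}$, so one $g$ works for all of them.

For either variable, let $\xi_1,\dots,\xi_{g-1}$ be the cut points. The fraction of observations whose empirical and population bins differ is at most $\sum_j|\hat F(\xi_j)-j/g|+g/l$. By Hoeffding's inequality, the table formed from $g$ empirical bins therefore has mutual information above $t$, except with uniformly exponentially small probability. For large $l$ the $q$ bins refine these bins, and refinement cannot decrease mutual information. ∎

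### Proof of Theorem 4: sufficiency

Take $t=I/(1+\varepsilon/2)$, and let $p$ be its level from Lemma 1. Every $P\in\mathcal P_n$ has $K(P)\le4K$. Since $\log n\le\log K\le lI/(1+\varepsilon)$, the product $pK$ decays exponentially in $l$, and hence at least as fast as a negative power of $n$. Thus $JpK(P)\to0$ uniformly.

Each MDE gene is missing from $S(t)$ with probability at most $de^{-\gamma l}=o(1)$. So $|S(t)\cap M|/|M|\to1$ in probability, uniformly. In particular, $|S(t)|\ge|C_0|/2$ with probability tending to one. Theorem 3 gives (a). The same argument with $nk$ in place of $K$ gives sufficiency in (c). ∎

### Proof of Theorem 4: necessity

Let $K_*=K$ for FDR control and $K_*=nk$ for FWER control. Since $n\le K_*\le2n^2$,

$$l=O(\log n),\qquad e^{lI}\le K_*n^{-\varepsilon}. \tag{9}$$

Write $R=|\hat M|$. We construct priors on PCWT distributions that give $\mathcal P_n$ probability tending to one, and under which

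$$\limsup P(R\ge\eta k)\le\alpha\quad\text{for every }\eta>0. \tag{10}$$

On $\mathcal P_n$ the power is at most $P(R\ge\eta k)+2\eta$, so this suffices. We may pass to subsequences. Any randomization used by the method is regarded as part of the data.

**Forest distributions.** A *standard pair* has uniform $\pm1$ marginals in the binary model, and is bivariate normal with standard marginals in the Gaussian model. Choose $\rho\in(0,1)$ so that the standard pair with correlation $\rho$ has mutual information $I$. Let $\lambda$ be its density relative to independence.

For a forest on the variables, take the density $\prod_{ij}\lambda(X_i,X_j)$ relative to independent standard marginals, with one factor per edge. Strictly positive binary and Gaussian Markov trees are faithful to their trees [17, Theorem 5]. Orienting each tree away from a root shows that these forest distributions are faithful to Bayesian networks. They are therefore PCWT, and their modules are the trees.

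Variables at distance $j$ form a standard pair with correlation $\rho^j$. For such a pair, the mean of $\lambda$ is $1+\rho^{j+1}$ in the binary model and $(1-\rho^{j+1})^{-1}$ in the Gaussian model.

**Hubs.** Put $D=\lceil\sqrt{\log n}\rceil$. A *hub* of size $s$ consists of a centre, $\lfloor(s-1)/D\rfloor$ paths of $D$ further vertices leading from the centre, and any remaining vertices joined directly to the centre. Its *ports* are the ends of these paths. If there are no such paths, the centre is the only port. There are at least $s/(2D)$ ports, and distinct ports are at distance $2D$.

The *core* is a hub centred at $Y$, of size $a=\lceil k/\log n\rceil=o(k)$. The *pieces* are further disjoint hubs of a common size $s$, to be chosen. All other genes are isolated. To *attach* a piece, join a uniformly chosen port of the piece to a uniformly chosen port of the core. Every gene connected to $Y$ is then within distance $3D+1$, which is at most $d$ for large $n$.

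For piece $v$, the likelihood ratio of attachment against detachment is

$$\Lambda_v=\text{average over port pairs }(i,j)\text{ of }\ \prod_{u=1}^l\lambda(x_{iu},x_{ju}).$$

There are at least $as/(4D^2)\ge ks\,n^{-o(1)}$ port pairs. When $v$ is attached, write $\Lambda_v=\Lambda'+\Lambda''$, where $\Lambda'$ is the contribution of the pair actually joined.

By Chebyshev's inequality, the logarithm of the product for this pair is $lI+o_P(\log n)$. Every other port pair is at distance more than $2D$. Consequently, given that $v$ is attached,

$$P\left\{\Lambda'\le\frac{e^{lI}n^{\varepsilon/4}}{ks}\right\}\to1,\qquad E\Lambda''\le(1-\rho^{2D})^{-l}=1+o(1). \tag{11}$$

Attaching other pieces does not change the joint law of the core and piece $v$, so it does not affect (11). Separating the true pair from the others in this way is the device used in soft covering arguments [18].

**Case 1: $K_*\le k^2n^{\varepsilon/2}$.** As in [9], we hide a single connecting edge. Use one piece, of size $s=k+1-a\ge k/2$. The prior always attaches it, so that $|M|=k$ and the distribution is in $\mathcal P_n$. Let $P_1$ be the resulting law of the data, and let $P_0$ be the law with the piece detached.

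By (9) and (11), $\Lambda'\to0$ in probability under $P_1$. For any $\delta>0$, Jensen's inequality conditional on $\{\Lambda'\le\delta\}$ gives

$$E_0\Lambda_v^{1/2}=E_1\Lambda_v^{-1/2}\ge(1-o(1))(1+\delta+o(1))^{-1/2}.$$

The Hellinger affinity thus tends to one, and the total variation distance between $P_0$ and $P_1$ tends to zero.

Under $P_0$ there are only $a-1=o(k)$ MDE genes. A list with $R\ge\eta k$ then has false discovery proportion $1-o(1)$. Either form of error control gives $P_0(R\ge\eta k)\le\alpha+o(1)$, and (10) follows.

**Many pieces.** In the remaining cases we choose $m$ pieces of size $s\le a$, each within one group, with $ms/k\to\infty$. Attach them independently, each with probability $w=3k/(4ms)\to0$. The number attached is binomial with mean $3k/(4s)\to\infty$. Hence $|M|/k\to3/4$ in probability, and the distribution lies in $\mathcal P_n$ with probability tending to one.

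The likelihood factors over pieces. Given the data, the attachments are therefore independent, with odds $O_v=w\Lambda_v/(1-w)$. By (9) and (11), given that $v$ is attached,

$$O_v\le\frac{K_*n^{-3\varepsilon/4}}{ms^2}+o_P(1). \tag{12}$$

For $z>0$, let $G_z$ contain the genes of the core and of all pieces with $O_v>z$. Each such piece has posterior attachment probability above $z/(1+z)$. It follows that

$$E|G_z|\le a+\left(1+\frac1z\right)\frac{3k}4\,P(O_v>z\mid v\text{ attached}). \tag{13}$$

**Case 2: FDR control and $K>k^2n^{\varepsilon/2}$.** Let $s_i$ be the largest power of two not exceeding $\min(c_i,a)$. Cut $\lfloor c_i/s_i\rfloor$ pieces of size $s_i$ from group $i$. Then

$$\sum_i\lfloor c_i/s_i\rfloor s_i^2\ge\frac14\sum_ic_i\min(c_i,a)\ge\frac{K-k^2}{4\log n}.$$

At most $J$ sizes occur, so the pieces of some size $s$ contribute at least $Kn^{-o(1)}$ to the first sum. Keep only these. Since $s\le k$, they contain at least $kn^{\varepsilon/2-o(1)}$ genes. Give up $\lceil a/s\rceil$ of them, containing at most $2a$ genes, to house the core. The remaining $m$ pieces satisfy $ms/k\to\infty$ and $ms^2\ge Kn^{-o(1)}$.

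Fix $\delta\in(0,1)$. By (12) and (13), $E|G_\delta|=o(k)$. Each gene outside $G_\delta$ has posterior probability at most $\delta$ of being MDE, so

$$E\big[\,|\hat M\cap M|\ \big|\ \text{data}\big]\le|G_\delta|+\delta R.$$

Average the FDR over the prior and restrict to the event $R\ge\eta k$. This gives

$$\alpha\ge(1-\delta)P(R\ge\eta k)-\frac{E|G_\delta|}{\eta k}.$$

Letting $n\to\infty$ and then $\delta\to0$ proves (10).

**Case 3: FWER control and $nk>k^2n^{\varepsilon/2}$.** Let every gene outside the core be a piece, so that $s=1$ and $m=n-a+1$. Then $m/k\to\infty$. By (12), an attached gene has $O_v=o_P(k)$. For fixed $\delta>0$, (13) gives $E|G_{\delta k}|=o(k)$.

Given the data, the genes outside $G_{\delta k}$ are null independently, each with probability at least $1/(1+\delta k)$. If $R\ge\eta k$ and $|G_{\delta k}|\le\eta k/2$, the list contains at least $\eta k/2$ of them. Its posterior probability of containing no null gene is then at most $\exp\{-\eta k/(2+2\delta k)\}$. Therefore

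$$\alpha\ge\big(1-e^{-\eta/(2\delta)}\big)\limsup P(R\ge\eta k).$$

Letting $\delta\to0$ proves (10), and completes the proof of (b) and (c). ∎
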